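# A Bourgain–Tzafriri Theorem for the Weak RIP and Its Application to Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weak RIP is useful once a suitable location $T$ among the columns of a matrix is known. We ask whether a large suitable location always exists. Let $A$ be a real matrix with $n$ unit columns and $\delta_{2r}\le\delta$, where $0<\delta\le 1/8$. We prove that some location with $|T|\ge \delta n/(100\|A\|^2)$ has weak restricted isometry constant $\delta_{T,r}\le C\delta^{1/4}$, with $C$ absolute. No logarithmic factor appears, and $A$ need not be random. For a tight frame and fixed small $\delta$, the size of $T$ is proportional to the number of rows. We also show that the exponent $1/4$ cannot be raised above $1/2$, and we give an application to signals that are dense on $T$ and sparse elsewhere.

*Keywords:* Column subset selection, Compressed sensing, Restricted invertibility, Restricted isometry property, Weak restricted isometry property.

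## 1 Introduction

In compressed sensing (CS), one estimates a vector $x\in\mathbf R^n$ from data
$$y=Ax+z,\qquad \|z\|_2\le\varepsilon, \tag{1.1}$$
where $A$ is an $m\times n$ matrix. Throughout, $A$ is real and its columns $a_1,\dots,a_n$ have unit length. We write $\|A\|$ for the spectral norm and $A_T$ for the submatrix with columns in $T$, and we put
$$\delta(T)=\|A_T^{\star}A_T-I\|.$$

**Definition 1.1.** The restricted isometry constant of order $s$ is $\delta_s=\max_{|S|\le s}\delta(S)$. If $\delta_s<1$, then $A$ has the restricted isometry property (RIP) of order $s$.

E.J. Candès and Y. Plan [1] introduced a version in which one set of columns is fixed and only the others vary.

**Definition 1.2.** For $T\subset\{1,\dots,n\}$ and an integer $r\ge1$, put
$$\delta_{T,r}=\max\{\delta(T\cup R);\ R\subset T^c,\ |R|\le r\}. \tag{1.2}$$
If $\delta_{T,r}<1$, then $A$ has the weak RIP of order $r$ with respect to $T$.

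H. Inoue [2] studied this as a property of a given matrix. He split it into three requirements: $A_T$ is nearly isometric, $A_{T^c}$ has the RIP, and a coefficient $\mu_{T,r}$ measuring their correlation is small. His recovery theorems presuppose a suitable location $T$. This leads to our question. *Does every matrix with a small RIP constant have a suitable location, and how large can it be?*

Locations of size $r$ exist trivially, and sizes above $m$ are impossible. If only near isometry is required, the answer goes back to J. Bourgain and L. Tzafriri [3, 4]: one can select a number of columns proportional to the stable rank $n/\|A\|^2$. R. Vershynin [5], J.A. Tropp [6], D.A. Spielman and N. Srivastava [7] and P. Youssef [8] gave refinements and algorithms. These theorems do not control the unselected columns. For example, append $(e_1+\dots+e_m)/\sqrt m$ to the identity matrix. Then $\delta_2=m^{-1/2}$ and the first $m$ columns are orthonormal, but this location has $\delta_{T,1}=1$.

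Results that control the unselected columns need more. J.A. Tropp [9] and E.J. Candès and Y. Plan [10] treat a random location with $r=1$, when the coherence $\delta_2$ is $O(1/\log n)$ and $|T|=O(n/(\|A\|^2\log n))$. See [11, 12] for further work on random subdictionaries. For Gaussian matrices, A.S. Bandeira, K. Scheinberg and L.N. Vicente [13] prove a closely related partial RIP with $|T|$ proportional to $m$. S. Chrétien [14] selects well-conditioned columns of a random matrix that are almost orthogonal to a given vector.

In this paper we show that the size given by Bourgain and Tzafriri is attainable for the weak RIP, assuming only that $\delta_{2r}$ is below an absolute constant. Section 2 states this theorem, a lower bound and the application to CS. Section 3 proves the theorem through a stronger fact: after a few deletions from a random set of columns, *every* nearly isometric subset is automatically almost orthogonal to all sparse combinations of the other columns.

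## 2 The Weak RIP and Column Selection

Following [2], define
$$\mu_{T,r}=\max\{\|A_T^\star A_R\|;\ R\subset T^c,\ |R|\le r\}.$$
Separating the diagonal and off-diagonal blocks of a Gram matrix gives, as in Theorem 2.1 of [2],
$$\max(\delta(T),\delta_r,\mu_{T,r})\le\delta_{T,r}\le\max(\delta(T),\delta_r)+\mu_{T,r}. \tag{2.1}$$
In particular, a small weak RIP constant requires a small RIP constant. Our main result is a converse.

**Theorem 2.1.** There is an absolute constant $C$ with the following property. Suppose that $r\ge1$, $0<\delta\le1/8$ and $\delta_{2r}\le\delta$. Then there is a location $T$ such that
$$|T|\ge\frac{\delta}{100}\cdot\frac{n}{\|A\|^2}\qquad\text{and}\qquad\delta_{T,r}\le C\delta^{1/4}. \tag{2.2}$$

The proof is in Section 3. For a tight frame we have $n/\|A\|^2=m$. For such matrices and fixed small $\delta$, the size in (2.2) is therefore optimal up to a constant factor.

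One might hope for $\delta_{T,r}\le C\delta$, at the price of a smaller proportion of columns. This fails for every fixed proportion.

**Theorem 2.2.** For every integer $d\ge2$ and every $0<\kappa<1$, there is a matrix with unit columns and $\delta_2\le1/d$ such that every $T$ with $|T|\ge\kappa n/\|A\|^2$ satisfies $\delta_{T,1}\ge1/\sqrt d$.

**Proof.** Choose $n_0=\lceil m\log^2m\rceil$ independent uniform $d$-element subsets of $\{1,\dots,m\}$. As $m\to\infty$, the following hold with probability tending to one.

(i) Every point belongs to at most $2dn_0/m$ of the sets.

(ii) At most $m$ pairs of sets share two or more points.

(iii) Every $X\subset\{1,\dots,m\}$ with $|X|\ge\kappa m/(4d)$ contains at least $3m$ of the sets.

Indeed, (i) follows from Chernoff's inequality. The expected number of pairs in (ii) is $O_d(\log^4m)$. Finally, (iii) fails for a fixed $X$ with probability at most $\exp(-c(d,\kappa)n_0)$, and there are at most $2^m$ choices of $X$.

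Delete one set from each pair in (ii), leaving $n\ge n_0/2$ sets. Let the columns of $A$ be their indicator vectors divided by $\sqrt d$. Then $\delta_2\le1/d$. Bounding $\|A\|^2$ by the product of the largest row sum and the largest column sum gives $\|A\|^2\le4dn/m$.

Let $|T|\ge\kappa n/\|A\|^2\ge\kappa m/(4d)$. We may assume $\delta(T)<1$, so the columns in $T$ are independent. The union $X$ of their supports then satisfies $m\ge|X|\ge|T|$. By (ii) and (iii), $X$ contains the supports of at least $2m$ columns. One of these columns, say $a_i$, lies outside $T$.

Each of the $d$ points in the support of $a_i$ belongs to a column in $T$. These $d$ columns are distinct, because two supports share at most one point. Hence $\mu_{T,1}^2\ge\|A_T^\star a_i\|_2^2\ge1/d$, and (2.1) finishes the proof. ∎

We next consider the program of N. Vaswani and W. Lu [15], in its noisy form:
$$\min_{\tilde x}\|\tilde x_{T^c}\|_1\quad\text{subject to}\quad\|y-A\tilde x\|_2\le\varepsilon. \tag{2.3}$$
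Let $\sigma_r(v)$ be the $l_1$ distance from $v$ to the set of $r$-sparse vectors.

**Corollary 2.3.** There are absolute constants $c,C>0$ with the following property. If $\delta_{4r}\le c$, then there is a location with $|T|\ge cn/\|A\|^2$ such that, for all $x,z$ in (1.1), every solution $x^\star$ of (2.3) obeys
$$\|x^\star-x\|_2\le C\,\frac{\sigma_r(x_{T^c})}{\sqrt r}+C\varepsilon. \tag{2.4}$$

Thus a tight frame with $\delta_{4r}\le c$ can carry $cm$ arbitrary coefficients on a suitable known location, together with any $r$ coefficients in unknown positions.

**Proof.** Apply Theorem 2.1 with order $2r$ and a small absolute $\delta$ to obtain $\delta_{T,2r}\le1/3$. We use the reduction of [13]. Let $\Pi$ project onto the orthogonal complement of the range of $A_T$, and put $B=\Pi A_{T^c}$. Since
$$\|Bv\|_2=\min_u\|A_Tu+A_{T^c}v\|_2,$$
we have $\delta_{2r}(B)\le1/3$. Also, $x^\star_{T^c}$ minimizes $\|v\|_1$ subject to $\|\Pi y-Bv\|_2\le\varepsilon$.

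Put $h=x^\star-x$. The recovery theorem of Candès [16], valid when $\delta_{2r}(B)<\sqrt2-1$, bounds $\|h_{T^c}\|_2$ by the right side of (2.4). Minimality gives $\|h_{T^c}\|_1\le2\sqrt r\|h_{T^c}\|_2+2\sigma_r(x_{T^c})$. Sorting $h_{T^c}$ by magnitude into blocks of size $r$ gives
$$\|Ah_{T^c}\|_2\le\sqrt2\left(\|h_{T^c}\|_2+\|h_{T^c}\|_1/\sqrt r\right).$$
Finally, $\sqrt{2/3}\,\|h_T\|_2\le\|Ah_T\|_2\le2\varepsilon+\|Ah_{T^c}\|_2$. These estimates imply (2.4). ∎

## 3 The Weak RIP inside a Random Location

In this section we assume $0<\delta\le1/8$ and $\delta_{2r}\le\delta$. Let $\Omega\subset\{1,\dots,n\}$ contain each index independently with probability
$$p=\delta/\|A\|^2.$$

**Theorem 3.1.** For every $K\ge2$ there is a constant $C_K$, depending only on $K$, such that the following holds with probability at least $1-2p$. There is a set $Z$ with $|Z|\le p^Kn$ for which
$$\mu_{T,r}^2\le C_K\left(\delta(T)+\sqrt\delta\right)\qquad\text{for every }T\subset\Omega\setminus Z. \tag{3.1}$$

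Here $\mu_{T,r}$ involves all columns outside $T$, including those in $Z$ and those outside $\Omega$.

Since $\mu_{T,r}^2\le2(1+\delta(T))$ always holds, we may assume in proving Theorem 3.1 that $\delta$ is sufficiently small in terms of $K$. Constants $C$ may depend on $K$ and change from line to line. Put
$$H=A^\star A-I,\quad \Lambda=\frac1p,\quad t=r\log\Lambda,\quad \lambda^2=\frac{\sqrt\delta}{t},\quad k=r\lceil1/\delta\rceil,\quad f_j(x)=\langle a_j,Ax\rangle .$$
Then $\Lambda\ge1/\delta$ is large, and $\|H\|\le\|A\|^2\le\Lambda$.

For a unit $r$-sparse vector $x$, we have $\|Ax\|_2^2\le2$ and
$$\sum_{j\in J}f_j(x)^2\le\delta^2\qquad\text{if }|J|\le r\text{ and }J\cap\operatorname{supp}x=\emptyset. \tag{3.2}$$
Let $v_B=|B|^{-1}\sum_{j\in B}a_j$. We also have
$$\|A_J\|^2\le3\ \text{ if }|J|\le k,\qquad \|v_B\|_2^2\le3/k\ \text{ if }|B|\ge k. \tag{3.3}$$
For the first bound, split $J$ into at most $\lceil1/\delta\rceil$ sets of size at most $r$. Each resulting block of $H$ has norm at most $\delta$. The second bound follows by averaging over the $k$-element subsets of $B$.

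We use Chernoff's inequalities in the following form. If $X$ is a sum of independent $[0,1]$-valued variables and $u>0$, then
$$\mathbb P(X\ge2\mathbb EX+u)\le e^{-u},\qquad \mathbb P(X\ge u)\le(e\,\mathbb EX/u)^u. \tag{3.4}$$

The proof uses four lemmas. Lemma 3.1 handles correlations below $\lambda$. Lemma 3.2 reduces the larger correlations to $ne^{O(t)}$ test vectors. Lemmas 3.3 and 3.4 treat one test vector, and this is where near isometry enters.

**Lemma 3.1.** With probability at least $1-p$, there is a set $Z_1$ with $|Z_1|\le p^{K+1}n$ such that
$$\sum_{j\in\Omega\setminus Z_1}\min(f_j(x)^2,\lambda^2)\le C\sqrt\delta$$
for every $r$-sparse $x$ with $\|x\|_2\le1$.

**Proof.** Put $L=\lceil p^{K+2}n/r\rceil$ and $\phi(x)=\sum_{j\in\Omega}\min(f_j(x)^2,\lambda^2)$. The set of $Lr$-sparse vectors with $\|x\|_2^2+\|Ax\|_2^2\le L$ contains a Euclidean $p\sqrt L$-net of size at most
$$(e\Lambda^{K+2})^{Lr}(3\Lambda)^{Lr}\le e^{CLt}.$$
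At each net point, $\mathbb E\phi\le p\|A\|^2L=\delta L$. By (3.4), with probability at least $1-e^{-t}\ge1-p$, all net points satisfy
$$\phi\le2\delta L+C\lambda^2Lt\le C\sqrt\delta L.$$
The function $\sqrt\phi$ is $\|A\|^2$-Lipschitz, and $\phi(\alpha x)\le\alpha^2\phi(x)$ for $\alpha\ge1$. Hence, on this event,
$$\phi(x)\le C\sqrt\delta\left(L+\|x\|_2^2+\|Ax\|_2^2\right)\qquad\text{for all $Lr$-sparse }x. \tag{3.5}$$

Give each $j\in\Omega$ a counter $b_j=0$, and call $j$ active while $b_j<\lambda^2$. Fix a large constant $C_1$. Suppose some $r$-sparse $x$ with $\|x\|_2\le1$ has
$$\sum_{j\text{ active}}\min(f_j(x)^2,\lambda^2)>C_1\sqrt\delta.$$
Scale $x$ down until equality holds, record it, and add $\min(f_j(x)^2,\lambda^2)$ to each active counter. Repeat as long as possible.

Suppose that $L$ vectors $x_1,\dots,x_L$ have been recorded, and put $s_j^2=\sum_if_j(x_i)^2$. Then $\sum_jb_j=C_1\sqrt\delta L$ and $b_j\le2\min(s_j^2,\lambda^2)$. Let $x=\sum_i\pm x_i$ with independent uniform signs. The Paley–Zygmund inequality gives $\mathbb P(f_j(x)^2\ge s_j^2/2)\ge1/12$, so
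$$\mathbb E\phi(x)\ge C_1\sqrt\delta L/48.$$
But $\mathbb E(\|x\|_2^2+\|Ax\|_2^2)\le3L$. This contradicts (3.5) if $C_1$ is large enough.

The process therefore stops after at most $L-1$ steps. Let $Z_1$ be the set of inactive indices. Then
$$|Z_1|\le(L-1)C_1\sqrt\delta/\lambda^2\le C_1p^{K+2}n\log\Lambda\le p^{K+1}n.\qquad∎$$

In the next lemma, the important feature is the factor $n$ in place of $\binom nr$. The proof adapts ball growing in graphs [17] and Maurey's sampling argument [18].

**Lemma 3.2.** There is an absolute constant $C_0$ with the following property. Let $M$ have $n$ columns and $\|M\|\le1$, and let $0<\eta\le1/2$. There is a family $\mathcal F$ of at most $n\eta^{-C_0r}$ unit $r$-sparse vectors such that, for every set $S$ of at most $r/\eta$ rows and every unit $r$-sparse $x$, some $x'\in\mathcal F$ satisfies
$$\operatorname{supp}x'\subset\operatorname{supp}x,\qquad \|(Mx')_S\|_2^2\ge\|(Mx)_S\|_2^2-10\eta. \tag{3.6}$$

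**Proof.** Fix $S$ and $x$. Let $Q$ be the symmetric matrix with $\langle Qw,w\rangle=\|(Mw)_S\|_2^2$. Round the entries of $x$ toward zero to multiples of $\zeta=\eta/\sqrt r$, obtaining $z\ne0$. Then
$$\|z\|_2\le1,\qquad\|z\|_1\le\sqrt r,\qquad\langle Qz,z\rangle\ge\langle Qx,x\rangle-2\eta.$$

*Step 1: decomposition.* Start with $Y=\operatorname{supp}z$. Choose a one-element set $P\subset Y$, and enlarge it by the rule in Step 2 until
$$\langle z_{Y\setminus P},Qz_P\rangle\le4\eta\|z_P\|_2^2. \tag{3.7}$$
Remove $P$ from $Y$ and repeat. The resulting parts $P_l$ satisfy
$$\langle Qz,z\rangle\le\sum_l\langle Qz_{P_l},z_{P_l}\rangle+8\eta.$$
Since $\sum_l\|z_{P_l}\|_2^2\le1$, one of the vectors $z_{P_l}/\|z_{P_l}\|_2$ satisfies (3.6). It remains to give the rule and to count the vectors it can produce.

*Step 2: enlargement.* Suppose (3.7) fails. Put
$$\tau=\|z_P\|_2^2,\quad h=Mz_P,\quad\rho=\eta\tau/\sqrt r,\quad q=\eta^3\tau,\quad G=\{j;\ |h_j|\ge\sqrt\eta\,\rho\}.$$
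Let $\ell_i=\sum_jh_j^2M_{ji}^2$. For $J\subset G$, define $g^J=q^{-1}M^\star h_J$ and
$$\Gamma(J)=\{i;\ \ell_i\ge q\rho^2/16\ \text{ or }\ |g_i^J|\ge\rho/2\}.$$
These definitions involve only $z_P$ and $J$, and not $S$. Since $\|h\|_2^2\le\tau$, $\sum_i\ell_i\le\tau$ and $\|g^J\|_2^2\le\tau/q^2$, we have
$$|G|\le r\eta^{-3}\tau^{-1},\qquad|\Gamma(J)|\le20r\eta^{-8}\tau^{-3}. \tag{3.8}$$

As $|S|\le r/\eta$, we have $\|h_{S\setminus G}\|_2\le\eta\tau$. Hence $g=M^\star h_{S\cap G}$ satisfies $\langle z_{Y\setminus P},g\rangle>3\eta\tau$. Let $B=\{i\in Y\setminus P;\ |g_i|\ge\rho\}$. The other indices contribute at most $\rho\|z\|_1\le\eta\tau$ to this inner product. Since $\|g\|_2\le\sqrt\tau$, it follows that $\|z_B\|_2^2\ge4\eta^2\tau$.

Choose $J$ by keeping each element of $S\cap G$ independently with probability $q$. Then $g_i^J$ has mean $g_i$ and variance at most $\ell_i/q$. By Chebyshev's inequality, each $i\in B$ belongs to $\Gamma(J)$ with probability at least $3/4$. Two applications of Markov's inequality now give a choice of $J$ with
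$$|J|\le4\eta^2\tau r,\qquad\|z_{B\cap\Gamma(J)}\|_2^2\ge2\eta^2\tau.$$
Add to $P$ a minimal set $B'\subset B\cap\Gamma(J)$ with $\|z_{B'}\|_2^2\ge\eta^2\tau$. Nonzero entries of $z$ have modulus at least $\zeta$, so $|B'|\le r\tau+1$ and $r\tau\ge\eta^2$. Therefore $d:=|J|+|B'|\le2r\tau/\eta^2$.

Each enlargement multiplies $\tau$ by at least $1+\eta^2$, and $\tau\le1$. Summing over the enlargements of one part gives $\sum\tau\le\sum\sqrt\tau\le4/\eta^2$. Since $\sum|B'|\le r$, we get $\sum d\le17r$. The inequality $\log(1/\tau)\le8\log(1/\eta)+\eta^4/\sqrt\tau$ then yields
$$\sum d\log(1/\tau)\le136r\log(1/\eta)+8r. \tag{3.9}$$

*Step 3: counting.* Consider the following random procedure, which uses neither $S$ nor $x$. It begins with one uniformly chosen index. Whenever it adds an index, it assigns it the value $\zeta a$, where the nonzero integer $a$ has probability proportional to $e^{-\eta|a|}$.

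In each round it stops with probability $1/2$, and it also stops if the current vector has norm above one. Otherwise it computes $\tau$ and $G$ from the current vector and puts $q'=\eta^{10}\tau^4/20$. It chooses $J\subset G$ by independent sampling at rate $q'$. It then samples new indices from $\Gamma(J)$ at the same rate.

We bound from below the probability that it reproduces a given $z_{P_l}$. The first index and the stopping decisions are correct with probability at least $n^{-1}2^{-r}$. The values contribute a factor of at least
$$(\eta/2)^re^{-\eta\|z\|_1/\zeta}\ge(\eta/(2e))^r.$$
By (3.8), each pair $(J,B')$ contributes at least $(q')^d\exp(-4\eta^2\tau r)$. By (3.9) and the two sums preceding it, the product of all these factors is at least $n^{-1}\eta^{C_0r}$.

At most $n\eta^{-C_0r}$ outputs have such a large probability. Let $\mathcal F$ consist of the normalizations of those that are $r$-sparse. ∎

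The next lemma finds a large set of columns whose deviations from their mean are subgaussian, apart from a few exceptions. It is an energy increment argument in the spirit of weak regularity [19]. For related decompositions with an entropy cost, see [20].

**Lemma 3.3.** Put $\beta=k\log\Lambda/12$. Every set $N$ with $|N|\ge2k\Lambda^{1/4}$ contains a set $P$ with $|P|\ge\Lambda^{-1/4}|N|$ and the following property. For each unit vector $w$, there is $X\subset P$ with $|X|\le2k$ such that
$$\sum_{j\in P\setminus X}\exp\left(\tfrac\beta2\langle a_j-v_P,w\rangle^2\right)\le10|P|. \tag{3.10}$$

**Proof.** Choose $P\subset N$ to maximize $\log|P|+\beta\|v_P\|_2^2$ subject to $|P|\ge k$. Comparison with $N$, using (3.3), gives $|P|\ge\Lambda^{-1/4}|N|\ge2k$.

Let $B\subset P$ with $k\le|B|\le|P|-k$, and put $\alpha=|B|/|P|$. Compare $P$ with $B$ and with $P\setminus B$, and average the two inequalities with weights $\alpha$ and $1-\alpha$. This gives
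$$\beta\alpha\|v_B-v_P\|_2^2\le\beta\left(\alpha\|v_B\|_2^2+(1-\alpha)\|v_{P\setminus B}\|_2^2-\|v_P\|_2^2\right)\le\alpha\log(e/\alpha).$$

Let $g_1\ge g_2\ge\cdots$ list the numbers $\langle a_j-v_P,w\rangle$, $j\in P$. Taking $B$ to consist of the first $i$ indices gives $g_i\le\sqrt{\log(e|P|/i)/\beta}$ for $k\le i\le|P|-k$. By monotonicity,
$$g_i\le\sqrt{\log(2e|P|/i)/\beta}\qquad\text{for all }i\ge k.$$
The same holds for $-w$. Let $X$ consist of the indices of the $k$ largest and the $k$ smallest values. The left side of (3.10) is then at most $2\sum_{i\le|P|}\sqrt{2e|P|/i}\le10|P|$. ∎

For a unit $r$-sparse vector $x$, put
$$N(x)=\{j\notin\operatorname{supp}x;\ |f_j(x)|\ge\lambda\}.$$
Then $|N(x)|\le2\|A\|^2/\lambda^2\le\Lambda t$. Let $K'=3C_0+K+4$.

**Lemma 3.4.** Fix a unit $r$-sparse vector $x$. With probability at least $1-e^{-K't}$,
$$\sum_{j\in S}f_j(x)^2\le C\left(\delta(S)+\sqrt\delta\right)\qquad\text{for every }S\subset\Omega\cap N(x). \tag{3.11}$$

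**Proof.** Write $N=N(x)$ and $f_j=f_j(x)$. Changing the signs of columns in $N$ alters neither $Ax$ nor any $\delta(S)$, so we may assume $f_j>0$ on $N$.

By (3.2), the set $N_0=\{j\in N;\ f_j>\delta/\sqrt r\}$ has fewer than $r$ elements and contributes at most $\delta^2$. If $N=N_0$, we are done. Otherwise $\lambda\le\delta/\sqrt r$. This implies $\log\Lambda\ge1/\delta$, and hence $k\le2r\log\Lambda$.

*Step 1: partition.* For $j\in N\setminus N_0$, round $f_j$ down to a number $\omega_j$ of the form $2^i\lambda$. At most $\log\Lambda$ values occur. Within each class of equal $\omega_j$, repeatedly extract a piece by Lemma 3.3 until at most $r\Lambda^{3/4}$ indices remain.

Let $N_*$ be the union of the pieces and $N_1$ the set of remaining indices. Since $\Lambda$ is large, $|N_1|\le r\Lambda^{4/5}$. Each piece has at least $r\Lambda^{1/2}$ elements, so there are at most $\Lambda^{1/2}\log\Lambda$ pieces. For each unit $w$, the union $X(w)$ of their exceptional sets therefore also has size at most $r\Lambda^{4/5}$.

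For $j$ in a piece $P$, put $v_j=v_P$ and $u_j=a_j-v_P$. Let $V$ and $U$ be the matrices with these columns, so that $A=V+U$ on $N_*$. By construction,
$$\|v_j\|_2^2\le3/k,\qquad\langle v_j,Ax\rangle\ge\omega_j. \tag{3.12}$$
None of these objects depends on $\Omega$.

*Step 2: one direction.* Put $D=\lceil K'\rceil+8$. Let $\Omega'$ contain indices independently, each with probability at most $p$. By (3.4), every fixed set $X$ with $|X|\le r\Lambda^{4/5}$ satisfies
$$\mathbb P(|\Omega'\cap X|\ge10Dr)\le e^{-2Dt}. \tag{3.13}$$
We claim that, for fixed $w$, with probability at least $1-2e^{-2Dt}$,
$$|\langle Uc,w\rangle|\le C\left(\sqrt\delta\,\|c\|_2+\delta\right)\|w\|_2 \tag{3.14}$$
for all $c$ supported in $\Omega'\cap N_*$ with $\|c\|_\infty\le\delta/\sqrt r$.

Assume $\|w\|_2=1$. Let $F$ be the sum of $\langle u_j,w\rangle^2$ over $j\in(\Omega'\cap N_*)\setminus X(w)$. Independence and (3.10) give $\mathbb Ee^{\beta F/2}\le e^{10p|N|}\le e^{10t}$. Thus $F\le2(10+2D)t/\beta\le C\delta$, except with probability $e^{-2Dt}$. By the Cauchy–Schwarz inequality, these indices contribute at most $C\sqrt\delta\|c\|_2$.

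By (3.13), except with probability $e^{-2Dt}$, the set $X'=\Omega'\cap X(w)$ has at most $10Dr\le k$ elements. Then $\|c_{X'}\|_2\le C\delta$, and (3.3) and (3.12) give $\|U_{X'}\|\le2\sqrt3$. This proves the claim.

*Step 3: decoupling.* Assign each element of $\Omega$ independently and uniformly to $\Omega_1$ or $\Omega_2$. Let $\mathcal G$ be the event that the following hold.

(i) $|\Omega\cap N|\le Dt$ and $|\Omega\cap N_1|\le10Dr$.

(ii) For $i=1,2$, every $J\subset\Omega_i\cap N_*$ and each $w\in\{A\omega_J,V\omega_J\}$, the bound (3.14) holds with $\Omega'=\Omega_{3-i}$.

Since $\mathbb E|\Omega\cap N|\le t$, condition (i) fails with probability at most $2e^{-Dt}$. Given $\Omega_i$, the set $\Omega_{3-i}$ contains indices independently with probabilities at most $p$. If $|\Omega_i\cap N|\le Dt$, condition (ii) involves at most $2\cdot2^{Dt}$ vectors $w$ for this $i$. Hence
$$\mathbb P(\mathcal G^c)\le2e^{-Dt}+8\cdot2^{Dt}e^{-2Dt}\le\tfrac12e^{-K't}. \tag{3.15}$$

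*Step 4: use of near isometry.* Suppose that $\Omega$ contains a set $S$ violating (3.11), with a sufficiently large constant. Choose $S$ before splitting $\Omega$. We have $\delta(S)\le1$, since the left side of (3.11) is at most $2(1+\delta(S))$.

Put $c=\omega_{S\cap N_*}$, $c_i=c_{\Omega_i}$, $W=\|c\|_2^2$ and $\nu=\|Vc\|_2$. By (3.12), $\langle Vc,Ax\rangle\ge W$, so
$$\nu^2\ge W^2/2. \tag{3.16}$$
Write $Vc_1=\frac12Vc+\xi$ and $Vc_2=\frac12Vc-\xi$. Averaging over the split gives $\mathbb E\|\xi\|_2^2\le3W/(4k)\le\delta W$. Thus $\|\xi\|_2^2\le2\delta W$ with conditional probability at least $1/2$.

Assume that this inequality and $\mathcal G$ both hold. We have
$$\frac{\nu^2}4-\|\xi\|_2^2=\langle Vc_1,Vc_2\rangle=\langle Ac_1,Ac_2\rangle-\langle Ac_1,Uc_2\rangle-\langle Uc_1,Vc_2\rangle .$$
Since $c_1$ and $c_2$ have disjoint supports in $S$, the first term on the right is at most $\delta(S)W$. Also, $\|Ac_1\|_2\le\sqrt{2W}$ and $\|Vc_2\|_2\le\nu/2+\sqrt{2\delta W}$. If $W\ge\delta$, applying (3.14) to the other two terms gives
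$$\frac{\nu^2}{4}\le\delta(S)W+C\sqrt\delta\,W+C\nu\sqrt{\delta W}.$$
Hence $\nu^2\le C(\delta(S)+\sqrt\delta)W$, and (3.16) gives $W\le C(\delta(S)+\sqrt\delta)$. This last bound is trivial if $W<\delta$. In either case,
$$\sum_{j\in S}f_j^2\le\delta^2+10D\delta^2+4W\le C\left(\delta(S)+\sqrt\delta\right),$$
which contradicts the choice of $S$.

So, given any $\Omega$ for which (3.11) fails, $\mathcal G$ fails with probability at least $1/2$. The lemma follows from (3.15). ∎

**Proof of Theorem 3.1.** Apply Lemma 3.2 with $M=pH$ and $\eta=p^3$. It gives a family with $|\mathcal F|\le ne^{3C_0t}$. Let $Z_2$ be the union of the sets $N(x')$ over those $x'\in\mathcal F$ for which (3.11) fails. By Lemma 3.4,
$$\mathbb E|Z_2|\le ne^{(3C_0-K')t}\Lambda t\le p^{K+2}n.$$
With probability at least $1-2p$, we therefore have both $|Z_2|\le p^{K+1}n$ and the conclusion of Lemma 3.1. Put $Z=Z_1\cup Z_2$, so that $|Z|\le p^Kn$.

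Let $T\subset\Omega\setminus Z$, and let $x$ be a unit $r$-sparse vector supported outside $T$. Put $S=T\cap N(x)$. By Lemma 3.1, $|S|\le Ct\le r/\eta$, and the indices in $T\setminus S$ contribute at most $C\sqrt\delta$ to $\|A_T^\star Ax\|_2^2$.

Take $x'\in\mathcal F$ as in (3.6). Both $x$ and $x'$ vanish on $T$, so $(Hx)_j=f_j(x)$ and $(Hx')_j=f_j(x')$ for $j\in T$. Using Lemma 3.1 again for $x'$, we obtain
$$\|A_T^\star Ax\|_2^2\le C\sqrt\delta+10p+\sum_{j\in T}f_j(x')^2\le C\sqrt\delta+\sum_{j\in T\cap N(x')}f_j(x')^2.$$
If (3.11) fails for $x'$, the last sum is empty. Otherwise it is at most $C(\delta(T)+\sqrt\delta)$. This proves (3.1). ∎

**Proof of Theorem 2.1.** If $pn\le100$, any one-element location works, since $\delta_{r+1}\le\delta$. Assume $pn>100$. We use two known results.

(a) M. Rudelson and R. Vershynin [21, Theorem 1.5]: a symmetric matrix $H$ with zero diagonal satisfies
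$$\mathbb E\|H_{\Omega\times\Omega}\|_{\infty\to1}\le C\Big(p^2\|H\|_{\infty\to1}+p^{3/2}\sum_j\|He_j\|_2\Big).$$

(b) Grothendieck factorization, in the form of [6, Proposition 5.4]: every real symmetric $s\times s$ matrix $G$ has a principal submatrix of order at least $s/2$ and spectral norm at most $4\|G\|_{\infty\to1}/s$.

In our case, $\|H\|_{\infty\to1}\le n\|A\|^2$ and $\|He_j\|_2\le\|A\|$. The expectation in (a) is thus at most $Cpn\sqrt\delta$. By the inequalities of Chebyshev and Markov, the bounds
$$|\Omega|\ge pn/2,\qquad\|H_{\Omega\times\Omega}\|_{\infty\to1}\le10Cpn\sqrt\delta$$
and the conclusion of Theorem 3.1 with $K=2$ hold together with probability at least $1-\frac1{25}-\frac1{10}-\frac14>\frac12$.

On this event, (b) gives $T'\subset\Omega$ with $|T'|\ge pn/4$ and $\delta(T')\le C\sqrt\delta$. Put $T=T'\setminus Z$. Then $|T|\ge pn/4-p^2n\ge pn/8$, and (3.1) gives $\mu_{T,r}^2\le C\sqrt\delta$. Now (2.2) follows from (2.1). ∎

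**Remark.** Suppose that $n\ge m^{1+\gamma}$ for a fixed $\gamma>0$. Then $\|A\|^2\ge n/m\ge n^{\gamma/(1+\gamma)}$. Taking $K=2+1/\gamma$ gives $p^Kn<1$, so $Z$ is empty. The set $T'$ itself then satisfies (2.2), with $C$ depending on $\gamma$, with probability above $1/2$. It is obtained by random sampling and the semidefinite program of [6, Section 5.3]. In this range, a suitable location is therefore found in randomized polynomial time, without examining any $r$-element set of outside columns.

## 4 Conclusions

We have studied the existence of large locations for the weak RIP of a real matrix with unit columns. Theorem 2.1 shows that a sufficiently small constant $\delta_{2r}$ guarantees a location of size proportional to the stable rank, uniformly in $m$, $n$ and $r$. Theorem 3.1 gives the reason: inside a slightly trimmed random location, the correlation $\mu_{T,r}$ is controlled by $\delta(T)$ and the RIP bound. Corollary 2.3 gives stable recovery of signals that are dense on the selected location and approximately sparse elsewhere.

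We have not determined the best dependence on $\delta$. By Theorems 2.1 and 2.2, the best exponent for $\delta_{T,r}$ that holds for all $r$ lies between $1/4$ and $1/2$. We also do not know whether all the columns can be partitioned into $C(\delta)\|A\|^2$ suitable locations.

## References

[1] Candès EJ, Plan Y. A probabilistic and RIPless theory of compressed sensing, IEEE Transactions on Information Theory. 2011;57:7235–7254.

[2] Inoue H. Weak RIP and its application to compressed sensing, British Journal of Mathematics & Computer Science. 2014;4(5):674–684.

[3] Bourgain J, Tzafriri L. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis, Israel Journal of Mathematics. 1987;57:137–224.

[4] Bourgain J, Tzafriri L. On a problem of Kadison and Singer, Journal für die reine und angewandte Mathematik. 1991;420:1–43.

[5] Vershynin R. John's decompositions: selecting a large part, Israel Journal of Mathematics. 2001;122:253–277.

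[6] Tropp JA. Column subset selection, matrix factorization, and eigenvalue optimization, Proceedings of SODA. 2009;978–986. Numbering as in arXiv:0806.4404.

[7] Spielman DA, Srivastava N. An elementary proof of the restricted invertibility theorem, Israel Journal of Mathematics. 2012;190:83–91.

[8] Youssef P. A note on column subset selection. arXiv:1212.0976.

[9] Tropp JA. On the conditioning of random subdictionaries, Applied and Computational Harmonic Analysis. 2008;25:1–24.

[10] Candès EJ, Plan Y. Near-ideal model selection by $l_1$ minimization, Annals of Statistics. 2009;37:2145–2177.

[11] Barg A, Mazumdar A, Wang R. Restricted isometry property of random subdictionaries, IEEE Transactions on Information Theory. 2015;61. arXiv:1506.06345.

[12] Schnass K. Conditioning of incoherent sub-dictionaries sampled from a coherent dictionary. arXiv:2606.24323.

[13] Bandeira AS, Scheinberg K, Vicente LN. On partial sparse recovery. arXiv:1304.2809.

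[14] Chrétien S. On the restricted invertibility problem with an additional orthogonality constraint for random matrices. arXiv:1511.05463.

[15] Vaswani N, Lu W. Modified-CS: modifying compressive sensing for problems with partially known support, IEEE Transactions on Signal Processing. 2010;58:4595–4607.

[16] Candès EJ. The restricted isometry property and its implications for compressed sensing, Comptes Rendus Mathématique. 2008;346:589–592.

[17] Awerbuch B. Complexity of network synchronization, Journal of the ACM. 1985;32:804–823.

[18] Pisier G. Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, École Polytechnique. 1980–1981; Exposé 5.

[19] Frieze A, Kannan R. Quick approximation to matrices and applications, Combinatorica. 1999;19:175–220.

[20] Eldan R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, Probability Theory and Related Fields. 2020;176:737–755.

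[21] Rudelson M, Vershynin R. Sampling from large matrices: an approach through geometric functional analysis, Journal of the ACM. 2007;54(4). arXiv:math/0503442.
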